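# On the null distribution of the multivariate Mann–Whitney statistic based on half-space depth

Claude

*Autonomous unpublished manuscript*

The Mann–Whitney statistic of two univariate samples has the same null distribution for all continuous populations. Ghosh and Chaudhuri (2005) proposed a multivariate analogue, obtained by maximizing it over linear projections or, equivalently, by computing the half-space depth of the origin among the between-sample differences. This analogue is not distribution-free, even asymptotically, and we ask which populations make it largest. For bivariate data, the supremum of its limiting tail probability over all populations equals the tail probability of Hodges' bivariate sign statistic, up to an exponentially small relative error. Hodges' law is approached by $t$ distributions with vanishing degrees of freedom. An explicit bound places the smallest asymptotic 5% critical value that is valid for all populations between 3.023 and 3.041 standard deviations, whereas the value for normal populations is below 2.47. In every dimension $m$, the same extremal property holds within the elliptically symmetric family, and the worst tail over all populations has exact order $u^{2m-3}e^{-u^2/2}$.

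*Keywords:* area under the ROC curve; elliptic symmetry; Gaussian comparison inequality; half-space depth; Hodges' sign test; least favourable distribution; Spearman's rank correlation

## 1. Introduction

A common way of measuring the separation between two multivariate samples is to find the linear combination of the variables with the largest Mann–Whitney statistic, that is, the largest empirical area under the ROC curve. Pepe and Thompson (2000) used this criterion to combine diagnostic markers. Ghosh and Chaudhuri (2005) related it to half-space depth, built linear and nonlinear classifiers from it, and interpreted the maximum value as a multivariate Mann–Whitney statistic. Since the direction is fitted to the data, this maximum shows some separation even when the two populations are identical. In one dimension, a single table tells us how much separation can be attributed to chance. It is natural to ask what replaces that table in higher dimensions.

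Existing methods avoid this question. The deviation bound stated by Ghosh and Chaudhuri (2005) leads to a standardized critical value that grows with the sample size. The concentration inequalities of Clémençon *et al.* (2021) have the right rate, but they do not identify the extreme null distributions. One can instead split the sample (Clémençon *et al.* 2023), change the notion of rank (Hallin *et al.* 2020), or use permutations, as Kim *et al.* (2020) do for statistics averaged over projections. For the maximum, every permutation requires a new non-convex optimization. We are not aware of earlier work on the least favourable population for this statistic.

In this paper, we will show that the worst case is governed by a classical one-sample procedure, the sign test of Hodges (1955). In the plane this is true over all populations, without any condition on moments, smoothness or symmetry, and it determines the optimal critical values almost exactly. In higher dimensions it is true over all elliptically symmetric populations, and we find the order of the worst tail over all populations.

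## 2. Description of the problem

### 2.1. The multivariate Mann–Whitney statistic

Let $\mathbf z_{11},\dots,\mathbf z_{1n_1}$ and $\mathbf z_{21},\dots,\mathbf z_{2n_2}$ be independent observations in $\mathbb R^m$, $m\ge2$, all having the same distribution $F$. They may be the original measurements or nonlinear functions of them. For instance, quadratic discrimination with a single measurement $x$ corresponds to $\mathbf z=(x,x^2)$ and $m=2$. With $N=n_1+n_2$, define

$$U_{\mathbf n}(\boldsymbol\alpha)=\frac1{n_1n_2}\sum_{i=1}^{n_1}\sum_{j=1}^{n_2}I\{\boldsymbol\alpha^{\mathrm T}(\mathbf z_{1i}-\mathbf z_{2j})>0\},\qquad T_{\mathbf n}=\Big(\frac{12n_1n_2}{N}\Big)^{1/2}\Big\{\max_{\|\boldsymbol\alpha\|=1}U_{\mathbf n}(\boldsymbol\alpha)-\frac12\Big\}.$$

The half-space depth of the origin among the differences $\mathbf z_{1i}-\mathbf z_{2j}$ is $1-\max U_{\mathbf n}$. We write $\mathcal F_m$ for the class of distributions that give probability zero to every hyperplane. The standard normal density and upper tail are denoted by $\phi$ and $\bar\Phi$.

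### 2.2. The rank process and the sign process

For $F\in\mathcal F_m$ and $\mathbf z\sim F$, let $\rho_F(\boldsymbol\alpha,\boldsymbol\beta)$ be Spearman's rank correlation between $\boldsymbol\alpha^{\mathrm T}\mathbf z$ and $\boldsymbol\beta^{\mathrm T}\mathbf z$. The *rank process* $G_F$ is the centred Gaussian process on the unit sphere with covariance $\rho_F$. Its maximum $T_F$ will turn out to be the limit of $T_{\mathbf n}$. The law of $T_F$ is unchanged by non-singular affine transformations of $F$. Our main object is

$$p_m(u)=\sup_{F\in\mathcal F_m}P(T_F>u).$$

The *sign process* $A$ is the centred Gaussian process on the unit sphere with covariance $1-2\angle(\boldsymbol\alpha,\boldsymbol\beta)/\pi$, where $\angle$ denotes the angle. Its maximum $S_m$ is the limit of $n^{-1/2}\max_{\boldsymbol\alpha}\sum_{i\le n}\operatorname{sgn}(\boldsymbol\alpha^{\mathrm T}\mathbf z_i)$ for one spherically symmetric sample. This is the sign statistic of Hodges (1955) when $m=2$; see Chaudhuri and Sengupta (1993) for general $m$.

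In the plane, write $A(t)$ for the value of the sign process at angle $\pi t$. Then $A(t+1)=-A(t)$, and we may take $A(t)=2W(t)-W(1)$ for $0\le t\le1$, where $W$ is a standard Brownian motion. The tail of $S_2$ is known (Ajne 1968):

$$H(u)=P(S_2>u)=4u\sum_{j\ge0}\phi\{(2j+1)u\},\qquad u>0.$$

### 2.3. Rank correlation and random triangles

Take three independent points from $F$. Let $D(\boldsymbol\alpha,\boldsymbol\beta)\in\{0,1,2,3\}$ be the number of pairs of these points that are ordered differently by the two projections. Then

$$\rho_F(\boldsymbol\alpha,\boldsymbol\beta)=1-2P\{D(\boldsymbol\alpha,\boldsymbol\beta)\ge2\}.\tag{2.1}$$

This description of Spearman's coefficient is classical (Daniels 1950; Kruskal 1958), and it explains why the sign process appears. As a direction in the plane makes a half turn, each of the three pairs changes order exactly once. An interval containing two of these three changes must contain the middle one. Hence, if time is measured by the distribution function of the middle change, the rank process is at least as strongly correlated as the sign process.

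Both processes are odd, so such an inequality cannot hold around the whole circle unless it is an equality. This is the main difficulty. We will construct a time scale in which the inequality holds for all short arcs of the circle, and then show that long arcs have an exponentially small effect.

## 3. Large-sample properties under the null hypothesis

We first record that $p_m$ is the limit of the exact worst-case rejection probability. This follows from standard empirical process theory. All proofs are given in the Appendix.

**Theorem 3.1.** *Suppose that $N\to\infty$ and $n_1/N\to\lambda\in(0,1)$. Then*

$$\sup_{F\in\mathcal F_m}\sup_u|P_F(T_{\mathbf n}>u)-P(T_F>u)|\to0.$$

*Further, $\sup_FP_F(T_{\mathbf n}>u)\to p_m(u)$ for every $u$, where the supremum is over all distributions on $\mathbb R^m$.*

The next theorem is our main result.

**Theorem 3.2.** *Let $m=2$.*

(i) *For every $u>0$,*
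$$H(u)\le p_2(u)\le4u\phi(u)+2\bar\Phi(u).$$

(ii) *For every $\epsilon>0$, as $u\to\infty$,*
$$p_2(u)=H(u)+O\big(e^{-(3/4-\epsilon)u^2}\big).$$

(iii) *As $u\to\infty$,*
$$\inf_{F\in\mathcal F_2}P(T_F>u)=\{1+o(1)\}e^{-u^2/2}.$$

Since $H(u)\sim4u\phi(u)$, the remainder in (ii) is exponentially smaller than the main term. By (iii), the ratio of the largest to the smallest null tail is asymptotic to $(8/\pi)^{1/2}u$.

For $0<a<1$, let $c_a$ be the smallest $c$ with $p_2(c)\le a$. By Theorem 3.1, it is the smallest constant critical value for which the worst-case size has limit at most $a$.

**Corollary 3.1.** *Let $H(h_a)=a$. Then $c_a\ge h_a$, and $c_a-h_a=O(a^\gamma)$ as $a\to0$, for every $\gamma<1/2$.*

In higher dimensions we have the following result.

**Theorem 3.3.** *Let $m\ge2$, and let $\mathcal E_m$ consist of the elliptically symmetric members of $\mathcal F_m$.*

(i) *For every $\epsilon>0$, as $u\to\infty$,*
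$$0\le\sup_{F\in\mathcal E_m}P(T_F>u)-P(S_m>u)=O\big(e^{-(1-\epsilon)u^2}\big).$$

(ii) *There are positive constants $b_m$ and $B_m$ such that*
$$b_mu^{2m-3}\phi(u)\le P(S_m>u)\le p_m(u)\le B_mu^{2m-3}\phi(u),\qquad u\ge1.$$

These results have a simple reading in terms of depth. Far in the tail, the depth of the origin among the $n_1n_2$ differences behaves at worst like the depth of the centre of a spherical sample of size $3n_1n_2/N$. This holds for all bivariate populations and for elliptically symmetric ones in any dimension. Part (ii) also shows that the worst tail has the order of that of a chi variable with $2m-1$ degrees of freedom, although only $m$ variables are being combined.

## 4. Data-analytic implementation

For $m=2$, part (i) of Theorem 3.2 shows that

$$\min\{1,\;4T_{\mathbf n}\phi(T_{\mathbf n})+2\bar\Phi(T_{\mathbf n})\},$$

taken to be 1 when $T_{\mathbf n}\le0$, is an asymptotically valid $p$-value uniformly over all populations. It needs neither resampling nor sample splitting, and ties are allowed. It also remains valid if $U_{\mathbf n}$ is evaluated at an approximate maximizer, such as the one given by the logistic smoothing of Ghosh and Chaudhuri (2005), because this can only reduce the statistic.

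Table 4.1 is obtained by inverting the two bounds in Theorem 3.2(i). For comparison, it also gives the quantiles of the $\chi_2$ law.

**Table 4.1.** Asymptotic critical values for $T_{\mathbf n}$ (dimension 2)

| Level $a$ | $\chi_2$ quantile | Lower bound for $c_a$ | Upper bound for $c_a$ |
|---|---|---|---|
| 0.10 | 2.146 | 2.750 | 2.774 |
| 0.05 | 2.448 | 3.023 | 3.041 |
| 0.01 | 3.035 | 3.561 | 3.573 |
| 0.001 | 3.717 | 4.197 | 4.205 |

For example, with 100 observations in each class, the resulting 5% test rejects when $\max U_{\mathbf n}$ exceeds about 0.624. The finite-sample bound $2(n_1n_2)^me^{-2n_1t^2}$ stated by Ghosh and Chaudhuri (2005) would require about 0.83.

## 5. Results on some examples

### 5.1. The Archimedean distribution

Let $F$ have density $(2\pi)^{-1}(1-\|\mathbf z\|^2)^{-1/2}$ on the unit disc. This is the planar projection of the uniform distribution on the unit sphere of $\mathbb R^3$, so $\boldsymbol\alpha^{\mathrm T}\mathbf z$ is uniform on $[-1,1]$ for every unit vector $\boldsymbol\alpha$. Rank correlation and ordinary correlation therefore agree, and $\rho_F(\boldsymbol\alpha,\boldsymbol\beta)=\boldsymbol\alpha^{\mathrm T}\boldsymbol\beta$. Hence $T_F$ has exactly the $\chi_2$ law, with tail $e^{-u^2/2}$.

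### 5.2. Normal distributions

For the standard bivariate normal distribution, directions at angle $\theta$ have rank correlation $(6/\pi)\arcsin\{(\cos\theta)/2\}$. The rank process is smooth, and its derivative has variance $2\sqrt3/\pi$. Being odd, it can exceed $u>0$ only if it has an upcrossing of $u$. Rice's formula gives

$$P(T_F>u)\le(2\sqrt3/\pi)^{1/2}e^{-u^2/2}<1.0501\,e^{-u^2/2}.$$

So the 5% point for normal populations is below 2.468.

### 5.3. Multivariate $t$ distributions

For the $t$ distribution with $\nu$ degrees of freedom, $T_F$ converges in law to $S_m$ as $\nu\to0$ (Lemma A.2). Since $H(2.468)>0.187$, a bivariate 5% test calibrated on normal data can have limiting size above 18%. The proof uses only that the distances of two observations from the centre are typically of very different magnitudes. The same effect can therefore occur with bounded support.

## 6. Concluding remarks

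The orderings of a planar sample along a rotating direction form a sorting network. The Archimedean distribution is central to the theory of random sorting networks (Angel *et al.* 2007), and Rahman *et al.* (2019) showed that it gives the path of least energy from the identity permutation to its reverse. Theorem 3.2(iii) reflects that known extremal property. Parts (i) and (ii) concern the opposite extreme, where the path is as rough as possible.

In proving Theorem 3.3, we will see that Spearman's coefficient is at least as large as Kendall's in absolute value for every distribution in $\mathcal E_2$. Capéraà and Genest (1993) proved this inequality under positive dependence conditions, which heavy-tailed elliptically symmetric distributions need not satisfy.

Our results stop short in three respects. We have not proved that $p_2(u)=H(u)$ exactly, although we know of no counterexample. For $m\ge3$, we have not determined the leading constant of $p_m(u)$ outside the elliptically symmetric family. Finally, our critical values are asymptotic. An exact finite-sample theory may be difficult: given the pooled sample, the probability that $\max U_{\mathbf n}=1$ is proportional to the number of subsets of size $n_1$ cut off by a half-space, and maximizing that number is the $k$-set problem of discrete geometry.

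## Appendix. Proofs

We will use the following known results.

**Result A.1.** *Let $M$ be the supremum of a separable, almost surely bounded, centred Gaussian process.*

(a) *If all variances are at most $\sigma^2$, then $P(M\ge\mathrm EM+x)\le e^{-x^2/2\sigma^2}$ for $x>0$* (Adler and Taylor 2007, Theorem 2.1.1).

(b) *Among processes with unit variances, increasing the correlations does not increase $P(M>u)$* (Slepian 1962).

(c) *If all variances are 1, then $P(|M-u|\le\epsilon)\le4\epsilon(\mathrm EM+1)$ for all $u$ and $\epsilon>0$* (Chernozhukov *et al.* 2014).

**Result A.2** (Adler and Taylor 2007, Section 1.3; Talagrand 1994, Theorem 2.4). *Suppose that a centred Gaussian process has unit variances, and that for $0<\epsilon\le1$ its index set is covered by $(K/\epsilon)^v$ balls of radius $\epsilon$ in the $L_2$ distance. Then it has a version that is continuous in this distance. Its supremum satisfies $\mathrm EM\le C$ and $P(M>u)\le Cu^v\bar\Phi(u)$ for $u\ge1$, where $C$ depends only on $K$ and $v$.*

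**Result A.3** (Haussler 1995). *Let a class of sets have Vapnik–Chervonenkis dimension $V$, and let $0<\delta\le1$. Under any probability measure, a subfamily whose pairwise symmetric differences have measure greater than $\delta$ has at most $e(V+1)(2e/\delta)^V$ members.*

**Result A.4** (Cheng and Xiao 2016). *Suppose that a centred Gaussian process on the unit sphere of $\mathbb R^m$ has unit variances, and that its correlation at angle $\theta>0$ is less than 1 and equals $1-c\theta\{1+o(1)\}$ as $\theta\to0$, with $c>0$. Then $P(M>u)\sim Cu^{2m-2}\bar\Phi(u)$ for a constant $C>0$.*

**Lemma A.1.** *Identity (2.1) holds for every $F\in\mathcal F_m$. The processes $G_F$ and $A$ have continuous versions. There are constants $\mu_m$ and $B_m$, not depending on $F$, such that $\mathrm ET_F\le\mu_m$, $\mathrm ES_m\le\mu_m$ and $P(T_F>u)\le B_mu^{2m-3}\phi(u)$ for $u\ge1$.*

**Proof.** For independent $\mathbf z_1,\mathbf z_2,\mathbf z_3\sim F$, let $s_{ij}$ and $s'_{ij}$ be the signs of $\boldsymbol\alpha^{\mathrm T}(\mathbf z_i-\mathbf z_j)$ and $\boldsymbol\beta^{\mathrm T}(\mathbf z_i-\mathbf z_j)$. Conditioning on $\mathbf z_1$ gives $\rho_F=3\mathrm E(s_{12}s'_{13})$. The signs $s_{12},s_{23},s_{31}$ cannot all be equal, so their sum is minus their product. Hence

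$$(s_{12}+s_{23}+s_{31})(s'_{12}+s'_{23}+s'_{31})=(-1)^D.$$

The three diagonal terms on the left add up to $3-2D$, and each of the other six has mean $-\rho_F/3$. Thus $\rho_F=\mathrm E\{3-2D-(-1)^D\}/2$. The quantity being averaged is $1$ for $D\le1$ and $-1$ for $D\ge2$, which proves (2.1).

Put $\kappa(\boldsymbol\alpha,\boldsymbol\beta)=P(s_{12}\ne s'_{12})$, a continuous function. Since $\mathrm ED=3\kappa$,

$$\mathrm E\{G_F(\boldsymbol\alpha)-G_F(\boldsymbol\beta)\}^2=4P(D\ge2)\le6\kappa(\boldsymbol\alpha,\boldsymbol\beta).\tag{A.1}$$

The sets $\{\mathbf y:\boldsymbol\alpha^{\mathrm T}\mathbf y>0\}$ with $\alpha_m>0$ are the positivity sets of an affine family of functions of dimension $m-1$. So their Vapnik–Chervonenkis dimension is at most $m-1$ (Wenocur and Dudley 1981). The same holds for $\alpha_m<0$, and these two sets of directions are together dense in the sphere.

Apply Result A.3 to the law of $\mathbf z_1-\mathbf z_2$. By (A.1), Result A.2 applies to $G_F$ with $v=2m-2$ and $K$ depending only on $m$. It also applies to $A$, whose increments have variance $4\angle/\pi$, because $\kappa=\angle/\pi$ for spherically symmetric $F$. □

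**Proof of Theorem 3.1.** Let $F\in\mathcal F_m$, and let $P_1$ and $P_2$ be the two empirical distributions. Put

$$F_{\boldsymbol\alpha}(\mathbf z)=F\{\mathbf y:\boldsymbol\alpha^{\mathrm T}\mathbf y<\boldsymbol\alpha^{\mathrm T}\mathbf z\},\qquad g_{\boldsymbol\alpha}(\mathbf z)=(P_2-F)\{\mathbf y:\boldsymbol\alpha^{\mathrm T}\mathbf y<\boldsymbol\alpha^{\mathrm T}\mathbf z\}.$$

Then

$$U_{\mathbf n}(\boldsymbol\alpha)-\tfrac12=\int F_{\boldsymbol\alpha}\,\mathrm d(P_1-P_2)+\int g_{\boldsymbol\alpha}\,\mathrm d(P_1-F).\tag{A.2}$$

Call $\{\mathbf z:\boldsymbol\alpha^{\mathrm T}\mathbf z\in J\}$ a slab when $J$ is an interval, possibly empty or unbounded. Slabs form a Vapnik–Chervonenkis class. The functions $F_{\boldsymbol\alpha}$ belong to a bounded VC-major class that does not depend on $F$, namely the continuous non-decreasing $[0,1]$-valued functions of a projection. Both classes are therefore Donsker and pre-Gaussian uniformly in $F$ (van der Vaart and Wellner 1996, Section 2.6 and Theorem 2.8.3).

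Let $\delta_i$ be the supremum of $|(P_i-F)(B)|$ over all slabs $B$. Let $\eta_k$ be the supremum of $|(P_2-F)(B)|$ over slabs with $F(B)\le1/k$. Cut $\mathbb R^m$ into $k$ slabs of probability $1/k$ orthogonal to $\boldsymbol\alpha$. On each of them, $|g_{\boldsymbol\alpha}|\le\delta_2$ and $g_{\boldsymbol\alpha}$ oscillates by at most $\eta_k$. So the last term of (A.2) is bounded in absolute value by $k\delta_1\delta_2+2\eta_k$. Letting first $N$ and then $k$ tend to infinity, uniform asymptotic equicontinuity shows that this term is $o_P(N^{-1/2})$, uniformly in $\boldsymbol\alpha$ and $F$.

Since $12\operatorname{cov}(F_{\boldsymbol\alpha},F_{\boldsymbol\beta})=\rho_F(\boldsymbol\alpha,\boldsymbol\beta)$, the bounded Lipschitz distance between the laws of $T_{\mathbf n}$ and $T_F$ tends to zero uniformly in $F$. By Result A.1(c) and Lemma A.1, the distribution functions of the $T_F$ have a common Lipschitz constant. This proves the first assertion, and it also shows that $p_m$ is continuous.

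If $F$ is arbitrary, add $\epsilon$ times an independent standard normal vector to each observation. The perturbed population belongs to $\mathcal F_m$. For all small $\epsilon$, the strict inequalities counted at an original maximizer persist, so the statistic does not decrease. Fatou's lemma now gives $P_F(T_{\mathbf n}>u)\le\sup_{F'\in\mathcal F_m}P_{F'}(T_{\mathbf n}>u)$, and the second assertion follows. □

**Lemma A.2.** *Let $F_\nu$ be the spherical $t$ distribution with $\nu$ degrees of freedom. As $\nu\to0$, $T_{F_\nu}$ converges in law to $S_m$. In particular, $\sup_{F\in\mathcal E_m}P(T_F>u)\ge P(S_m>u)$ for every $u$.*

**Proof.** Write $\mathbf z=(\nu/V)^{1/2}\boldsymbol\xi$, with $\boldsymbol\xi$ standard normal and $V\sim\chi^2_\nu$ independent of it. The $k$th moment of $V^{\nu/2}$ is $2^{k\nu/2}\Gamma\{(k+1)\nu/2\}/\Gamma(\nu/2)$, which tends to $1/(k+1)$. Thus $V^{\nu/2}$ is asymptotically uniform, and $|\log(\|\mathbf z_1\|/\|\mathbf z_2\|)|\to\infty$ in probability.

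Among three observations, let $\mathbf e$ be the direction of the one with the largest norm. It is uniform on the sphere. With probability tending to one, the comparisons of that observation with both of the others are decided by the signs of $\boldsymbol\alpha^{\mathrm T}\mathbf e$ and $\boldsymbol\beta^{\mathrm T}\mathbf e$. On this event, $D\ge2$ exactly when these signs differ. By (2.1), $\rho_{F_\nu}\to1-2\angle/\pi$.

The Gaussian processes $G_{F_\nu}$ are tight by (A.1), since $\kappa=\angle/\pi$ for every $\nu$. Hence they converge weakly to $A$. □

The next lemma is a form of Slepian's inequality in which only large correlations need to be ordered. Comparisons with exponentially small errors are familiar for smooth fields (Piterbarg 1996); here we need a bound that is uniform and requires no smoothness. The use of disjoint normal cones in the proof is adapted from Nazarov (2003).

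**Lemma A.3.** *Let $\mathbf X$ and $\mathbf Y$ be centred Gaussian vectors of the same length, with unit variances and correlations $a_{ij}$ and $b_{ij}$. Let $0\le r<1$, and suppose that $a_{ij}\ge b_{ij}$ whenever $b_{ij}>r$. If $\mathrm E\max X_i+\mathrm E\max Y_i\le\mu$ and $u>\mu+1$, then*

$$P(\max X_i>u)\le P(\max Y_i>u)+C_ru^2\exp\Big\{-\frac{(u-\mu)^2}{1+r}\Big\},$$

*where $C_r$ depends only on $r$.*

**Proof.** We may assume that both vectors are non-singular. Indeed, multiplying all off-diagonal correlations by $1-\epsilon$ preserves the ordering hypothesis, and the probabilities and expected maxima converge as $\epsilon\to0$.

Take $\mathbf X$ and $\mathbf Y$ independent, and put $\mathbf X^\tau=(1-\tau)^{1/2}\mathbf X+\tau^{1/2}\mathbf Y$ for $0\le\tau\le1$. Its correlations are $c_{ij}=(1-\tau)a_{ij}+\tau b_{ij}$, and $\mathrm E\max X_i^\tau\le\mu$. The identity of Plackett (1954) gives

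$$P(\max X_i>u)-P(\max Y_i>u)=\int_0^1\sum_{i<j}(b_{ij}-a_{ij})\,w_{ij}\,\mathrm d\tau,\tag{A.3}$$

where

$$w_{ij}=\frac{e^{-u^2/(1+c_{ij})}}{2\pi(1-c_{ij}^2)^{1/2}}\;P\Big(\max_lX_l^\tau\le u\;\Big|\;X_i^\tau=X_j^\tau=u\Big).$$

A term in (A.3) can be positive only if $a_{ij}<b_{ij}\le r$, and then $c_{ij}\le r$. Since $b_{ij}-a_{ij}\le2$, it suffices to bound the sum of the $w_{ij}$ over pairs with $c_{ij}\le r$, for each fixed $\tau$.

Write $X_l^\tau=\mathbf e_l^{\mathrm T}\boldsymbol\xi$, with $\boldsymbol\xi$ standard normal and the $\mathbf e_l$ linearly independent unit vectors. Let $K=\{\mathbf y:\mathbf e_l^{\mathrm T}\mathbf y\le u\text{ for all }l\}$ and

$$R_{ij}=\{\mathbf y+s\mathbf e_i+t\mathbf e_j:\ \mathbf y\in K,\ \mathbf e_i^{\mathrm T}\mathbf y=\mathbf e_j^{\mathrm T}\mathbf y=u,\ s,t>0\}.$$

The point of $K$ nearest to $\mathbf y+s\mathbf e_i+t\mathbf e_j$ is $\mathbf y$. By linear independence, the sets $R_{ij}$, $i<j$, are therefore disjoint.

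The component of such a $\mathbf y$ in the plane spanned by $\mathbf e_i$ and $\mathbf e_j$ is $u(\mathbf e_i+\mathbf e_j)/(1+c_{ij})$. Integrating separately over this plane and its orthogonal complement, we obtain

$$P(\boldsymbol\xi\in R_{ij})=w_{ij}(1-c_{ij}^2)\int_0^\infty\!\!\int_0^\infty e^{-u(s+t)-\|s\mathbf e_i+t\mathbf e_j\|^2/2}\,\mathrm ds\,\mathrm dt\ \ge\ \frac{w_{ij}(1-c_{ij}^2)}{e^4u^2}.\tag{A.4}$$

The inequality comes from restricting the integral to $s,t\le1/u\le1$. Note also that $X_i^\tau+X_j^\tau\ge2u$ when $\boldsymbol\xi\in R_{ij}$.

For $\ell=0,1,\dots$, let $\mathcal P_\ell$ consist of the pairs with $2^{-\ell-1}(1+r)<1+c_{ij}\le2^{-\ell}(1+r)$. For these pairs, $1-c_{ij}^2\ge(1-r)2^{-\ell-1}$, and $X_i^\tau+X_j^\tau$ has variance at most $2^{1-\ell}(1+r)$. The maximum of these sums has mean at most $2\mu$. Disjointness, (A.4) and Result A.1(a) give

$$\sum_{\mathcal P_\ell}w_{ij}\le\frac{e^4u^22^{\ell+1}}{1-r}\,P\Big\{\max_{\mathcal P_\ell}(X_i^\tau+X_j^\tau)\ge2u\Big\}\le\frac{e^4u^22^{\ell+1}}{1-r}\,e^{-2^\ell x},$$

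where $x=(u-\mu)^2/(1+r)>1/2$. For such $x$, the sum $\sum_\ell2^\ell e^{-2^\ell x}$ is at most an absolute constant times $e^{-x}$. This completes the proof. □

We now turn to the plane. Fix $F\in\mathcal F_2$, index directions by their angles, and write $G$ and $\rho$ for $G_F$ and $\rho_F$. Each of the three pairs formed by three independent observations changes order at a single angle modulo $\pi$. Call these angles $\Theta_1,\Theta_2,\Theta_3\in(0,\pi)$. Each has a continuous distribution.

For an arc $I$ of the circle $\mathbb R/\pi\mathbb Z$, let $\omega(I)$ be the probability that $I$ contains at least two of the $\Theta_l$. By (2.1),

$$\rho(s,t)=1-2\omega([s,t]),\qquad s\le t\le s+\pi.\tag{A.5}$$

**Lemma A.4.** *Divide $\mathbb R/\pi\mathbb Z$ into $k$ equal cells. There is a probability distribution $q$ on the cells such that*

$$q(I)\ge\min\{\omega(I),1/3\}$$

*for every arc $I$ made up of consecutive cells.*

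**Proof.** Minimize the total mass of a non-negative vector $q$ subject to these finitely many constraints, and let $Q$ be the minimum. It is enough to prove $Q\le1$, since mass can then be added.

By linear programming duality, there are weights $y_I\ge0$ such that the arcs containing any given cell have total weight at most 1, and

$$Q=\sum_Iy_I\min\{\omega(I),1/3\}.$$

Call $I$ active if $y_I>0$. By complementary slackness, $q(I)\le1/3$ for every active arc. Suppose that $Q>1$. Then no three active arcs cover the circle.

Fix the values of $\Theta_1,\Theta_2,\Theta_3$, and consider the active arcs that contain at least two of them. We claim that some $\Theta_l$ lies in all of these arcs. Otherwise, for each $l$, one of the arcs omits $\Theta_l$ and contains the other two points. The three points are then distinct, and that arc contains the gap between the other two points that avoids $\Theta_l$. The three gaps cover the circle, which is a contradiction.

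It follows that the arcs containing at least two of the $\Theta_l$ have total weight at most 1. Taking expectations gives $Q\le\sum_Iy_I\omega(I)\le1$, contrary to our supposition. □

**Proof of Theorem 3.2.** (i) The lower bound follows from Lemma A.2.

Let $v$ be the distribution function of the median of $\Theta_1,\Theta_2,\Theta_3$. It is continuous, with $v(0)=0$ and $v(\pi)=1$. An interval containing two of three numbers contains their median. Hence (A.5) gives

$$\rho(s,t)\ge1-2\{v(t)-v(s)\},\qquad0\le s\le t\le\pi,\tag{A.6}$$

with equality when $s=0$. The right-hand side is the covariance of $A(v(s))$ and $A(v(t))$. By Result A.1(b),

$$P\Big(\max_{[0,\pi]}G>u\Big)\le P\Big\{2\max_{[0,1]}W-W(1)>u\Big\}=2u\phi(u)+2\bar\Phi(u).$$

The equality holds because $2\max_{[0,1]}W-W(1)$ has the $\chi_3$ law (Pitman 1975).

The same bound holds on $[\pi,2\pi]$. Since $G(\pi)=-G(0)$, both maxima exceed $u$ whenever $|G(0)|>u$. Adding the two bounds and subtracting $P\{|G(0)|>u\}=2\bar\Phi(u)$ proves (i).

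(ii) Fix $k$, put $\theta_j=j\pi/k$ for $j\in\mathbb Z$, and take $q$ from Lemma A.4. Define $t_0=0$ and $t_j-t_{j-1}=q((\theta_{j-1},\theta_j])$, so that $t_{j+k}=t_j+1$. Put $X_j=G(\theta_j)$ and $Y_j=A(t_j)$. Both sequences have period $2k$.

Suppose that $Y_i$ and $Y_j$ have correlation greater than $1/3$. After shifting one index by a multiple of $2k$ and interchanging the indices if necessary, we have $i\le j$ and $t_j-t_i<1/3$, and this correlation equals $1-2(t_j-t_i)$. In particular $j-i<k$, and the arc $I=(\theta_i,\theta_j]$ satisfies $q(I)=t_j-t_i<1/3$. Lemma A.4 gives $\omega(I)\le q(I)$. By (A.5), the correlation of $X_i$ and $X_j$ is at least that of $Y_i$ and $Y_j$.

Thus Lemma A.3 applies with $r=1/3$ and $\mu=2\mu_2$. For $u>2\mu_2+1$,

$$P\Big\{\max_jG(\theta_j)>u\Big\}\le H(u)+C_{1/3}\,u^2e^{-3(u-2\mu_2)^2/4}.$$

The right-hand side depends on neither $k$ nor $F$. Let $k\to\infty$ through powers of 2, and take the supremum over $F$. Together with the lower bound in (i), this proves (ii).

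(iii) The example in Section 5.1 shows that the infimum is at most $e^{-u^2/2}$.

For the reverse bound, put $\psi(\theta)=\arccos\rho(0,\theta)=\arccos\{1-2v(\theta)\}$, which maps $[0,\pi]$ continuously onto itself. The triangle inequality for angles in $L_2$ gives $\rho(s,t)\le\cos\{\psi(t)-\psi(s)\}$. The right-hand side is the covariance of the process $\xi_1\cos\psi+\xi_2\sin\psi$, where $\xi_1$ and $\xi_2$ are independent standard normal variables.

Fix $0<\epsilon<\pi/2$, and let $J=\{\theta\in[0,\pi]:\epsilon\le\psi(\theta)\le\pi-\epsilon\}$. By Result A.1(b) and polar coordinates for $(\xi_1,\xi_2)$,

$$P\Big(\max_JG>u\Big)=P\Big(\min_JG<-u\Big)\ge\frac{\pi-2\epsilon}{2\pi}\,e^{-u^2/2}.$$

If both events occur, then $\max_{s,t\in J}\{G(s)-G(t)\}>2u$. This maximum has mean at most $2\mu_2$. By (A.6), the variances of the differences are at most $4|v(t)-v(s)|\le4\cos\epsilon$. Result A.1(a) therefore gives, for $u>\mu_2$,

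$$P(T_F>u)\ge\Big(1-\frac{2\epsilon}\pi\Big)e^{-u^2/2}-\exp\Big\{-\frac{(u-\mu_2)^2}{2\cos\epsilon}\Big\}.$$

This bound does not depend on $F$. Let $u\to\infty$ and then $\epsilon\to0$. □

**Proof of Corollary 3.1.** Part (i) of Theorem 3.2 gives $c_a\ge h_a$. Let $0<\gamma<1/2$. As $a\to0$, we have $h_a^2\sim2\log(1/a)$. Since $-H'(u)\sim uH(u)$ as $u\to\infty$, it follows that $H(h_a+a^\gamma)\le a-a^{1+\gamma}$ for all small $a$. At $u=h_a+a^\gamma$, the remainder in Theorem 3.2(ii) is at most $a^{3/2-o(1)}$. Hence $p_2(h_a+a^\gamma)\le a$ for all small $a$. □

**Proof of Theorem 3.3.** (i) The lower bound is Lemma A.2. For the upper bound, we may assume by affine invariance that $F$ is spherically symmetric. We claim that

$$\rho_F(\boldsymbol\alpha,\boldsymbol\beta)\ge1-2w\qquad\text{if }\angle(\boldsymbol\alpha,\boldsymbol\beta)=\pi w\text{ and }0<w\le1/2.\tag{A.7}$$

Project onto the plane spanned by $\boldsymbol\alpha$ and $\boldsymbol\beta$. The projected distribution is rotation invariant. So $P(D\ge2)$ is the probability that an independent, uniformly placed arc of $\mathbb R/\pi\mathbb Z$, of length $\pi w$, contains at least two of $\Theta_1,\Theta_2,\Theta_3$. Condition on these three points.

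If one of the three gaps between them is longer than $\pi w$, every such arc contains the point opposite to that gap. The conditional probability is then at most $w$.

Otherwise, the arc almost surely contains at least one of the points. It contains $3w$ of them on average, so the conditional probability of at least two is at most $3w-1\le w$. This proves (A.7).

By (A.7), the correlation of $G_F$ is at least that of $A$ whenever the latter is positive. Apply Lemma A.3 with $r=0$ and $\mu=2\mu_m$ to finite sets of directions increasing to a dense set. For $u>2\mu_m+1$, we obtain

$$P(T_F>u)\le P(S_m>u)+C_0u^2e^{-(u-2\mu_m)^2},$$

which proves (i).

(ii) The first inequality follows from Result A.4 with $c=2/\pi$, the second from Lemma A.2, and the third from Lemma A.1. □
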